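# Relevant Subset Designs in Linear Models of Growing Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a sequential experiment, Fisher's ancillary statistics can be used to choose the next design point. This work determines what that is worth when the number of parameters $p$ grows with the sample size $n$. The setting is linear regression with a known, smooth, symmetric, non-normal error density, and squared error weighted by the $D$-optimal information matrix.

As $n/p\to\infty$, on every design region and for every estimator, a fixed design falls short of the Cramér–Rao bound by at least $\{\gamma^2-o(1)\}p$ observations, where $\gamma$ is Efron's curvature. An arbitrary adaptive design falls short by at least $\{\kappa-o(1)\}p^2/n$ observations, for an explicit $\kappa>0$. The first bound is attained on regions with a $p$-point $D$-optimal design. When $p^2/n\to\infty$, the second is attained by designs that react only to ancillary statistics: up to a constant factor on the same regions, and with the exact constant on centered ellipsoids.

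Adaptation also changes the critical dimension for conditional inference. Suppose there is a $p$-point $D$-optimal design and $p\log p=o(n)$. The conditional law of the estimation error, given the ancillary, can approach the $D$-optimal normal law in total variation if and only if $p=o(n^{1/2})$ for fixed designs, and if and only if $p=o(n^{2/3})$ for designs that adapt to ancillary statistics.

## 1. Introduction

Suppose responses are observed from the linear model
$$
y_t=v_t^T\theta+\varepsilon_t,\qquad t=1,\dots,n, \tag{1}
$$
where $\theta\in\mathbb R^p$ and the design points $v_t$ lie in a compact region $\mathcal X$ that spans $\mathbb R^p$. The errors are independent with known density $e^{-\rho}$.

For a fixed design, the design points and the residuals form an *ancillary* statistic $A$. Fisher (1934) held that an estimate should be judged on the *relevant subset* of the sample space, where $A$ takes its observed value. If $J$ is the observed information at $\theta$, the information in the relevant subset is $H_A=\mathrm E[J\mid A]$, and the information in the sample is $F=\mathrm E[H_A]$. For non-normal errors these typically differ. The information $G$ in the estimate is then smaller than $F$, and the mean square error exceeds $F^{-1}$ [Efron (1975), Efron and Hinkley (1978)]. This work asks how much of the discrepancy can be removed by design.

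Write $\rho_j$ for the $j$th derivative of $\rho$. The following is assumed throughout.

**Condition 1.** The function $\rho$ is even, infinitely differentiable and not quadratic. Each $\rho_j$ with $j\ge2$ is bounded, $\rho_1(\varepsilon)$ has moments of all orders, and $\mathrm E|\varepsilon|^a<\infty$ for some $a>0$.

The Cauchy, Student and logistic densities qualify. With all functions evaluated at $\varepsilon$, put
$$
\mu=\mathrm E\rho_2,\qquad \gamma^2=\frac{\operatorname{Var}\rho_2}{\mu^2},\qquad \tau=\frac{\mathrm E\rho_3^2}{\mu^3},\qquad \omega=\frac{\mathrm E\rho_4}{\mu^2},\qquad \kappa=\frac\tau2-\frac{\omega^2}3 .
$$
Here $\gamma>0$ is the statistical curvature. Integration by parts gives $\mathrm E\rho_1^2=\mu$ and $\mathrm E\rho_1\rho_3=\mathrm E\rho_4$. Hence $\omega^2\le\tau$ and $\kappa\ge\tau/6>0$.

### 1.1 Optimal Design

Let $M_*=\int vv^T\xi_*(dv)$, where $\xi_*$ is a continuous $D$-optimal design, and let $F_*=n\mu M_*$. The equivalence theorem of Kiefer and Wolfowitz (1960) gives $v^TM_*^{-1}v\le p$ on $\mathcal X$. Every design therefore has $\operatorname{tr}(F_*^{-1}F)\le p$, so its Cramér–Rao bound $\operatorname{tr}(F_*F^{-1})$ is at least $p$. Define the *excess risk* of a design and an estimator as
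$$
\Delta=\sup_{\theta\in\mathbb R^p}\mathrm E_\theta\big[(\hat\theta-\theta)^TF_*(\hat\theta-\theta)\big]-p .
$$
The loss is proportional to the squared prediction error averaged over $\xi_*$. On a ball, or for $p$ treatment means, it is proportional to the ordinary squared error.

An ideal experiment attaining the bound would reach the same precision with $n\Delta/(p+\Delta)$ fewer observations. In the spirit of Hodges and Lehmann (1970), this is called the *number of observations lost*.

A region is called *saturated* if it has a $D$-optimal design with $p$ support points. Examples are treatment comparisons, polynomial regression on an interval, weighing designs of Hadamard order, and ellipsoids centered at the origin.

### 1.2 Relevant Subset Designs

Three nested classes of designs are considered. Each may use independent randomization.

- A *fixed* design does not depend on the responses.
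- A *relevant subset design* (RSD) chooses each $v_t$ from the past by a rule that is unchanged when every earlier $y_s$ is replaced by $y_s+v_s^Th$, for any $h\in\mathbb R^p$.
- An *adaptive* design may use the past in any way.

An estimator is *equivariant* if the same replacement adds $h$ to it. Following an RSD, the design points and the residuals of an equivariant estimator still form an ancillary statistic, again denoted $A$.

Designs that balance observed information were introduced by Lane (2019, 2020), who established their benefit for conditional precision. Lane (2021) extended them to nonlinear models and posed the goal of optimizing $F$ and $H_A$ together. That paper found by simulation that the unconditional mean square error also improves, and left the theory open. Lane (2022) showed that an RSD improves the lower bound $\mathrm E[H_A^{-1}]$ at second order. In these works $p$ is fixed, and the gain amounts to a bounded number of observations.

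A separate literature lets $p$ grow with the design given. There $p^2/n\to0$ is the standard condition for normal approximation of the likelihood or the posterior [Portnoy (1988), Katsevich (2023)], although single contrasts can be asymptotically normal in higher dimension [Portnoy (1985)]. For Gaussian designs with $p$ proportional to $n$, $M$-estimators miss the Fisher bound at first order [El Karoui et al. (2013), Donoho and Montanari (2016)].

### 1.3 Summary of Contributions

The results under Condition 1, with $n/p\to\infty$, are as follows.

| | Fixed designs | With adaptation |
|---|---|---|
| Lower bound on observations lost, for any region and estimator | $\{\gamma^2-o(1)\}\,p$ | $\{\kappa-o(1)\}\,p^2/n$ |
| Attained on saturated regions | $\{\gamma^2+o(1)\}\,p$ | $O(1+p^2/n)$ |
| Attained on centered ellipsoids, if $p^2/n\to\infty$ | $\{\gamma^2+o(1)\}\,p$ | $\{\kappa+o(1)\}\,p^2/n$ |
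| Exact range of conditional normality with covariance $F_*^{-1}$, on saturated regions with $p\log p=o(n)$ | $p=o(n^{1/2})$ | $p=o(n^{2/3})$, among RSDs |

The adaptive lower bound covers all adaptive designs, and the designs that attain it are RSDs. Section 2 treats fixed designs and Section 3 gives the adaptive lower bound. Section 4 constructs the designs, and Section 5 determines the critical dimension. Proofs are in Section 8.

## 2. The Loss of Information

Put $m=n/p$. Rescaling the responses and changing coordinates gives the *standard form* $\mu=1$, $F_*=I$, which is used from here on. In this form $|v|^2\le1/m$ on $\mathcal X$.

It is also convenient to write $x=\sqrt m\,v$ and $\eta=\theta/\sqrt m$, so that the mean response is $x^T\eta$ with $|x|\le1$. On a saturated region the coordinates can be chosen so that the basis vectors $x=e_1,\dots,e_p$ are available. On a centered ellipsoid every unit vector is available.

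For an RSD and an equivariant estimator define
$$
\mathcal N=\mathrm E\,\big\|\mathcal L(\hat\theta-\theta\mid A)-N(0,I)\big\|_{TV}.
$$
The first result relates $\Delta$ to the quantities in Fisher's argument.

**Proposition 2.1.** *Assume Condition 1, and consider an RSD with an equivariant estimator. Given $A$, the density of $z=\theta-\hat\theta$ is proportional to the likelihood at $\hat\theta+z$. Suppose also that every $|x_t|=1$ and that the risk is finite. Then, with $S$ the score,*
$$
\Delta=\mathrm E|\hat\theta-\theta-S|^2, \tag{2}
$$
*and*
$$
\operatorname{tr}(F-G)\le\Delta,\qquad \mathrm E\operatorname{tr}(H_A+H_A^{-1}-2I)\le\Delta,\qquad \mathcal N\le\tfrac12\sqrt\Delta .
$$

Thus $\Delta\to0$ makes the information in the relevant subset agree with the optimal information, in Hilbert–Schmidt norm and in probability. For fixed designs the obstacle is curvature.

**Theorem 2.2.** *Assume Condition 1. As $n/p\to\infty$, uniformly over $p$, regions, fixed designs and estimators,*
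$$
\Delta\ge\{\gamma^2-o(1)\}\,\frac{p^2}{n}.
$$
*On a saturated region, a balanced design with an equivariant estimator has $\Delta=\{\gamma^2+o(1)\}p^2/n$.*

For $p=1$ this is the classical loss of $\gamma^2$ observations [Efron (1975)]. The theorem shows that no arrangement of the points, with or without repeats, avoids paying it once for each parameter.

## 3. The Limit of Adaptive Design

An adaptive design can steer the second derivative of the log likelihood, because each observation adds a positive amount to it on average. For symmetric errors the third derivative is a martingale under every design, so it cannot be steered in this way. The main result turns this observation into a sharp bound.

**Theorem 3.1.** *Assume Condition 1. As $n/p\to\infty$, uniformly over $p$, regions, adaptive designs and estimators,*
$$
\Delta\ge\{\kappa-o(1)\}\,\frac{p^3}{n^2}.
$$

The design need not be ancillary, stable or supported on finitely many points. The estimator need not be unbiased or equivariant.

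**Remark 1.** Write $\kappa=\tfrac12(\tau-\omega^2)+\tfrac16\omega^2$. The quantity $\tau-\omega^2$ is the variance of the part of $\rho_3$ not explained by the score. It measures the random skewness of the likelihood, and is related to curvature as torsion is for a space curve. The second term comes from the kurtosis of the likelihood.

**Remark 2.** The proof combines Bayesian integration by parts [Gill and Levit (1995)] with higher derivatives, as in Bhattacharyya (1946). Its key inequality resembles the alternating Gaussian inequalities of Houdré and Kagan (1995). Here it must hold for a posterior that need not be log-concave or close to normal in total variation.

## 4. One-Step Ahead Relevant Subset Designs

### 4.1 Saturated Regions

Given a preliminary estimate $\tilde\eta$, define the *scoring step*
$$
\tilde\eta\ \longmapsto\ \tilde\eta-\frac1m\sum_t\rho_1(x_t^T\tilde\eta-y_t)\,x_t . \tag{3}
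$$
The first algorithm is the balancing rule of Lane (2019, 2020, 2021), modified by a frozen pilot estimate and a cap on the number of repeats.

**Algorithm 1.**

1. Take $\lfloor m/2\rfloor$ observations at each $e_i$, and let $\tilde\eta_i$ be their median.
2. Let $q_i$ be the sum of $\rho_2(\tilde\eta_i-y)$ over the observations so far at $e_i$. Among the points with fewer than $\lceil2m\rceil$ observations, observe one with the smallest $q_i$. Repeat until $n$ observations have been used.
3. Obtain $\hat\eta$ by applying (3) to $\tilde\eta$.

**Theorem 4.1.** *Assume Condition 1 and a saturated region. There are constants $C$ and $m_0$, depending only on $\rho$, such that for every $p$ and every $n\ge m_0p$, Algorithm 1 is an RSD with*
$$
\Delta\le C\Big(\frac{p^3}{n^2}+\frac pn\Big).
$$

By Theorem 3.1, this order is optimal among all adaptive designs when $p\ge\sqrt n$ and $n/p$ is large. Because the bounds are uniform in $p$, Theorems 2.2 and 4.1 also give a gain at first order when $p$ is proportional to $n$.

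**Corollary 4.2.** *Assume Condition 1 and a saturated region. If $p$ and $n/p$ exceed a constant depending only on $\rho$, then the risk of Algorithm 1 is at most $1-\gamma^2p/(2n)$ times the minimax risk over all fixed designs and estimators.*

### 4.2 The Exact Constant

Algorithm 1 leaves an imbalance of about one observation in each $q_i$, and this affects the constant. On an ellipsoid, a fraction of an observation can be transferred to $e_i$ by slightly tilting observations intended for another axis. A related deterministic device is used to construct tight frames [Casazza et al. (2011)]. Here the sign of each tilt is chosen adaptively, to keep the off-diagonal information small.

Let $\beta=\sup|\rho_2|$ and fix an integer $k\ge2$ with $k^2\ge\beta$. Divide the coordinates into groups of size between $k$ and $2k$. Call one coordinate in each group the *donor* and the others *recipients*.

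**Algorithm 2.**

1. Start each donor as in Step 1 of Algorithm 1. At each recipient take $\lfloor m-m^{2/3}\rfloor$ observations, and obtain $\tilde\eta_i$ by applying (3) to their median. The pilot $\tilde\eta$ is now frozen.
2. Continue at recipient $i$ until $q_i\ge m-\omega/2-\beta$, or until it has $\lceil m+m^{2/3}\rceil$ observations. Let $g_i$ be the point of $[0,\beta]$ nearest to $m-\omega/2-q_i$, and put $a_i=g_i/k^2$.
3. For each recipient $i$, with donor $d$, take $k^2$ observations at
$$x=\sqrt{1-a_i}\,e_d+\sigma\sqrt{a_i}\,e_i .$$
Choose each $\sigma=\pm1$ opposite in sign to the running sum of $\sigma\rho_2(x^T\tilde\eta-y)$ over these observations, with $\sigma=1$ if that sum is zero. For each observation add $(1-a_i)\rho_2(x^T\tilde\eta-y)$ to $q_d$.
4. Allocate the remaining observations to the donors by Step 2 of Algorithm 1. Only observations at $e_d$ count toward the cap.
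5. Apply (3) to $\tilde\eta$. From each recipient coordinate subtract $\chi_i/(2m^2)$, where $\chi_i$ is the sum of $\rho_3(\tilde\eta_i-y)$ over the observations at $e_i$.

**Theorem 4.3.** *Assume Condition 1, and let the region be a centered ellipsoid. Suppose $n/p\to\infty$ and $p^2/n\to\infty$. If $k\to\infty$ sufficiently slowly, Algorithm 2 is an RSD with $\Delta=\{\kappa+o(1)\}p^3/n^2$. Consequently the minimax risks satisfy*
$$
\inf_{\text{fixed}}(p+\Delta)=p\Big[1+\{\gamma^2+o(1)\}\frac pn\Big],\qquad
\inf_{\text{adaptive}}(p+\Delta)=p\Big[1+\{\kappa+o(1)\}\frac{p^2}{n^2}\Big].
$$

## 5. The Critical Dimension

When $\mathcal N\to0$, normal theory based on $F_*$ is valid conditionally on the relevant subset. Moreover, $(A,\hat\theta)$ determines the data, and its law is within $\mathcal N$ of $\mathcal L(A)\otimes N(\theta,I)$ for every $\theta$. So $\hat\theta$ is asymptotically sufficient, and the experiment is asymptotically equivalent to a normal shift over all of $\mathbb R^p$.

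**Theorem 5.1.** *Assume Condition 1. Consider any sequence of saturated regions with $n\to\infty$ and $p\log p=o(n)$.*

*(a) Fixed designs and equivariant estimators with $\mathcal N\to0$ exist if and only if $p=o(n^{1/2})$.*

*(b) RSDs and equivariant estimators with $\mathcal N\to0$ exist if and only if $p=o(n^{2/3})$. In that range Algorithm 1 suffices.*

*In both parts, necessity holds on arbitrary regions.*

**Remark 3.** Part (a) concerns the joint conditional law and the covariance $F_*^{-1}$. It does not exclude unconditional normal approximations, or approximations with a random covariance, in higher dimension.

## 6. Examples

The constants do not depend on the scale of the errors. For the Student densities they follow from the beta moments of $(1+\varepsilon^2/\nu)^{-1}$, where $\nu$ is the degrees of freedom. For the logistic density they follow from the uniform law of $\rho_1(\varepsilon)$. The first two distributions below appear in the simulations of Lane (2021).

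| Errors | $\gamma^2$ | $\tau$ | $\omega$ | $\kappa$ |
|---|---|---|---|---|
| Cauchy | $5/2$ | $19$ | $-3$ | $13/2$ |
| $q$-Gaussian, $q=3/2$ (Student, $\nu=3$) | $5/8$ | $31/16$ | $-9/8$ | $35/64$ |
| Logistic | $1/5$ | $18/35$ | $-3/5$ | $24/175$ |

For Cauchy errors on a ball with $p\sim n^{3/4}$, the best fixed design loses about $2.5\,n^{3/4}$ observations. The best adaptive design loses about $6.5\,n^{1/2}$.

## 7. Discussion

For smooth symmetric errors, the cost of $\gamma^2$ observations per parameter comes from fixing the design in advance. On saturated regions, ancillary statistics recover all but a vanishing fraction of it as $p$ and $n/p$ grow. In the setting of Theorem 4.3 the remaining cost is governed by $\kappa$, and no other use of the responses reduces it at leading order. In that setting RSDs optimize the unconditional mean square error, as the simulations of Lane (2021) suggested.

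The results require a linear mean and a known error density. Condition 1 excludes skewed errors, and also the exponential power density used in Lane (2021). The exact adaptive constant is obtained only on ellipsoids and for $p^2/n\to\infty$. On regions that are not saturated, only the lower bounds are proved.

## 8. Technical Details

Constants $c,C>0$ depend only on $\rho$. The Hilbert–Schmidt norm of a tensor is $|\cdot|$. Write $\|U\|_q=(\mathrm E|U|^q)^{1/q}$ and $\|U\|=\|U\|_2$.

By symmetry the sign of the errors may be reversed, so that $\varepsilon_t=v_t^T\theta-y_t$. The derivatives of the negative log likelihood are then
$$
T_j=\sum_t\rho_j(\varepsilon_t)\,v_t^{\otimes j},\qquad T_1=-S,\qquad T_2=J .
$$
Put $M=\sum_tv_tv_t^T$, so that $\operatorname{tr}M\le p$. Note that $\mathrm E\rho_1=\mathrm E\rho_3=0$. Three facts are used repeatedly.

First, if $\mathrm Eg(\varepsilon)=0$ and the tensors $U_t$ are determined before $\varepsilon_t$, martingale orthogonality gives
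$$
\Big\|\sum_tg(\varepsilon_t)U_t\Big\|^2=\mathrm Eg^2\cdot\mathrm E\sum_t|U_t|^2 . \tag{4}
$$

Second, for vectors $w_t$ and arbitrary tensors $U_t$,
$$
\sum_tw_tw_t^T\le KI\quad\Longrightarrow\quad\Big|\sum_tw_t\otimes U_t\Big|^2\le K\sum_t|U_t|^2 . \tag{5}
$$

Third, choose $c_0>0$ such that $\mathrm Ee^{s(1/2-\rho_2)}\le1$ for $0\le s\le c_0$. The conditional mean of $\exp\{c_0m(\frac12-\rho_2(\varepsilon_t))v_tv_t^T\}$ given the past is then at most $I$. Iterating the Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}e^Xe^Y$, as in Ahlswede and Winter (2002), gives
$$
\mathrm E\operatorname{tr}\exp\{c_0m(M/2-J)\}\le p . \tag{6}
$$

### 8.1 Proof of Proposition 2.1

Fix the randomization. The maps $(y_t)\mapsto(y_t+v_t^Th)$ leave the design unchanged, so they form a group. They are triangular and preserve Lebesgue measure. They fix $A$ and translate $\hat\theta$. In the coordinates $(A,\hat\theta)$, Lebesgue measure is therefore a product measure whose second factor is Lebesgue measure. This gives the conditional density, as in Fisher (1934) and Pitman (1939); compare Lane (2019, Theorem 5.1).

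The negative logarithm of this density has gradient $T_1$. Integration by parts gives $\mathrm E[zT_1^T\mid A]=I$ and $\mathrm E[T_1T_1^T\mid A]=H_A$. By (4), $\|T_1\|^2=p$, and (2) follows.

The score of $\hat\theta$ is $\mathrm E[S\mid z]$, so $\operatorname{tr}(F-G)=\|S-\mathrm E[S\mid z]\|^2\le\|S+z\|^2=\Delta$. The Cauchy–Schwarz inequality gives $\mathrm E[zz^T\mid A]\ge H_A^{-1}$, which yields the second bound.

By the Gaussian logarithmic Sobolev inequality [Gross (1975)], the Kullback–Leibler divergence of $\mathcal L(z\mid A)$ from $N(0,I)$ is at most $\frac12\mathrm E[|T_1-z|^2\mid A]$. Pinsker's inequality gives the last bound. Katsevich (2023) uses the same route for Laplace approximations. ∎

### 8.2 Tools for the Lower Bounds

Take any adaptive design and any estimator with finite maximum risk. Give $\theta$ the prior $N(0,m^3I)$. The design rule cancels from the posterior, which is proportional to $e^{-V}$ with
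$$
V(\theta)=\sum_t\rho(v_t^T\theta-y_t)+\frac{|\theta|^2}{2m^3}.
$$
In the lower bounds, expectations include $\theta$, and derivatives are taken with the data fixed. The error density is bounded, so the posterior has Gaussian tails and integration by parts has no boundary terms.

Put $R=\nabla V-(\theta-\hat\theta)$. Then
$$
\mathrm E[RR^T\mid\text{data}]=\mathrm E[\nabla^2V+(\theta-\hat\theta)(\theta-\hat\theta)^T\mid\text{data}]-2I . \tag{7}
$$
Since $\mathrm EJ=\mathrm EM$, taking traces gives
$$
\Delta':=\|R\|^2+(p-\mathrm E\operatorname{tr}M)\le\Delta+p/m^3 . \tag{8}
$$
Both terms of $\Delta'$ are nonnegative, and it suffices to bound $\Delta'$ from below.

A design may concentrate on a few directions. Let $Q$ project onto the eigenvectors of $M$ with eigenvalue above $12$. Put $P=I-Q$ and $w_t=Pv_t$, so that $\sum_t w_tw_t^T\le12I$.

**Lemma 8.1.** *For $m\ge1$, $\ \mathrm E\operatorname{tr}(QM)\le4\Delta'+Cpe^{-c_0m}$.*

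*Proof.* Since $Q$ is a function of the data, (7) gives $\mathrm E\operatorname{tr}(QJ)\le2\,\mathrm E\operatorname{tr}Q+\Delta'$. By (6),
$$
\mathrm E\operatorname{tr}\{Q(M/2-J-I)\}\le\mathrm E\operatorname{tr}(M/2-J-I)_+\le Cpe^{-c_0m}.
$$
Add the two inequalities and use $\operatorname{tr}Q\le\operatorname{tr}(QM)/12$. ∎

Let $D=P\nabla$, and let a dot denote contraction over one index. For a tensor field $U$ with indices in the range of $P$, put $\delta U=U\cdot DV-\operatorname{div}U$, where both terms contract the same index. Define
$$
\Gamma=D(PR)=D^2V-P,\qquad S_j=D^jV=\sum_t\rho_j(\varepsilon_t)w_t^{\otimes j}\quad(j\ge3).
$$
The operator norm of $\Gamma$ is at most $C$. The following hold:
$$
\mathrm E\langle DB,U\rangle=\mathrm E\langle B,\delta U\rangle,\qquad D\delta U=U+U\cdot\Gamma+\delta DU, \tag{9}
$$
$$
\|\delta U\|^2\le\|U\|^2+\mathrm E\langle U,U\cdot\Gamma\rangle+\|DU\|^2\le C\|U\|^2+\|DU\|^2 . \tag{10}
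$$
The first identity in (9) is integration by parts. The second is the product rule, with $\delta$ acting on the original index.

To obtain (10), write $\|\delta U\|^2=\mathrm E\langle U,D\delta U\rangle$ and apply (9) again. The last term becomes the inner product of $DU$ with a copy of itself in which two indices are exchanged, so it is at most $\|DU\|^2$. For Gaussian measures these formulas are standard [Nualart (2006)].

Finally, (5) gives, for $j\ge3$ and any tensor $B$,
$$
|S_j|^2\le C_j\,p\,m^{2-j},\qquad |S_j\cdot B|^2\le C_j\,m^{2-j}|B|^2, \tag{11}
$$
and (4) gives $\|S_3\|^2\le\|T_3\|^2\le\tau p/m^2$.

### 8.3 Proof of Theorem 2.2

*Lower bound.* The quantity $\Delta'$ is an average over any initial randomization, so the design may be taken deterministic. Assume $\Delta'\le\gamma^2p/m$, since otherwise there is nothing to prove.

Write $\Gamma=B_0+B$, where $B_0=\mathrm E\Gamma$ and $B=\sum_t(\rho_2(\varepsilon_t)-1)w_tw_t^T$. By (8) and Lemma 8.1, $\sum_t|w_t|^2=p\{1-o(1)\}$. Since $|w_t|^2\le1/m$,
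$$
\|B\|^2=\gamma^2\sum_t|w_t|^4=\{\gamma^2-o(1)\}p/m .
$$
Also $|B_0|^2=\mathrm E\langle PR,\delta B_0\rangle\le C\sqrt{\Delta'}\,|B_0|$, so $|B_0|^2\le Cp/m$.

Independence gives $0\le\mathrm EB^2\le(C/m)I$ and $|\mathrm E\operatorname{tr}B^3|\le Cp/m^2$. Therefore (10) yields
$$
\|\delta B\|^2\le\|B\|^2+\operatorname{tr}(B_0\,\mathrm EB^2)+\mathrm E\operatorname{tr}B^3+\|S_3\|^2=\|B\|^2+O(pm^{-3/2}).
$$
Since $\mathrm E\langle PR,\delta B\rangle=\mathrm E\langle\Gamma,B\rangle=\|B\|^2$, it follows that
$$
\Delta'\ge\|PR\|^2\ge2\|B\|^2-\|\delta B\|^2\ge\{\gamma^2-o(1)\}p/m .
$$

*Upper bound.* The notation introduced here is also used for the algorithms. Generate the errors at $e_i$ from an independent array $\varepsilon_{i1},\varepsilon_{i2},\dots$, and put $L_{ij}(l)=\sum_{s\le l}\rho_j(\varepsilon_{is})$. For a pilot $\tilde\eta_i$ put
$$
\zeta_i=\sqrt m(\eta_i-\tilde\eta_i),\qquad W_i=1+|\zeta_i|+m^{-1/2}\max_{l\le\lceil2m\rceil}\{|L_{i2}(l)-l|+|L_{i3}(l)|\}.
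$$

The median of $l$ errors exceeds $s>0$ with probability at most $\{4\,\mathrm P(\varepsilon>s)\mathrm P(\varepsilon\le s)\}^{l/2}$. Condition 1 and maximal inequalities then show that, for a median pilot, each fixed moment of $W_i$ is bounded for all large $m$.

In the upper bounds, $R$ denotes $T_1-(\theta-\hat\theta)$, so that $\Delta=\|R\|^2$ by (2). If (3) is applied to $n_i\le\lceil2m\rceil$ observations at $e_i$, Taylor expansion about $\eta_i$ gives
$$
mR_i=\{L_{i2}(n_i)-m\}\zeta_i+O(W_i^3). \tag{12}
$$

Take $n_i\in\{\lfloor m\rfloor,\lceil m\rceil\}$ and apply (3) twice, starting from the medians. By (12), the first step gives a pilot with $\zeta_i=L_{i1}/\sqrt m+O(m^{-1/2})$ in every $L^q$. The second gives $mR_i=L_{i1}(L_{i2}-m)/\sqrt m+O(1)$ in $L^2$. By symmetry $\rho_1$ and $\rho_2$ are uncorrelated, so $\mathrm E(mR_i)^2=\gamma^2m+O(\sqrt m)$. Summing over $i$ completes the proof. ∎

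### 8.4 Proof of Theorem 3.1

Use the notation of Section 8.2. Put $u=p/m^2=p^3/n^2$, and assume $\Delta'\le\kappa u$. By Lemma 8.1, $\mathrm E\operatorname{tr}(QM)=O(u)$. By (9) and (10),
$$
\|\Gamma\|^2=\mathrm E\langle PR,\delta\Gamma\rangle\le\sqrt{\Delta'}\,(C\|\Gamma\|^2+\tau u)^{1/2},
$$
so $\|\Gamma\|^2=O(u)$. Write $a=\|S_3\|^2$ and $b=\|S_4\|^2$. Both are $O(u)$. The theorem follows from (8) and the next three steps.

**Step 1: $a\ge\{\tau-o(1)\}u$.** By (4), (8) and convexity,
$$
\|T_3\|^2=\tau\,\mathrm E\sum_t|v_t|^6\ge\tau(p-\Delta')^3/n^2=\{\tau-o(1)\}u .
$$
Applying $P$ or $Q$ to each index splits $T_3$ into eight orthogonal parts, one of which is $S_3$. By (5), a part containing both $P$ and $Q$ has squared norm at most $C\operatorname{tr}(QM)/m$, whose mean is $o(u)$. It remains to treat $T^Q=\sum_t\rho_3(\varepsilon_t)(Qv_t)^{\otimes3}$.

Let $\lambda=\sqrt m$, $M_t=\sum_{s\le t}v_sv_s^T$ and $\tilde v_t=\lambda(\lambda I+M_t)^{-1}v_t$. These vectors are determined before $\varepsilon_t$, and $|\tilde v_t|\le|v_t|$. The Sherman–Morrison formula gives
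$$
\lambda^{-2}\tilde v_t\tilde v_t^T\le(\lambda I+M_{t-1})^{-1}-(\lambda I+M_t)^{-1},
$$
so $\sum_t\tilde v_t\tilde v_t^T\le\lambda I$. By monotonicity of the matrix inverse,
$$
\sum_t|v_t-\tilde v_t|^2\le\sum_tv_t^TM_t(\lambda I+M_t)^{-1}v_t\le\operatorname{tr}\{M^2(\lambda I+M)^{-1}\}\le\frac{12p}\lambda+\operatorname{tr}(QM).
$$
Put $\tilde T=\sum_t\rho_3(\varepsilon_t)\tilde v_t^{\otimes3}$. By (4),
$$
\|T_3-\tilde T\|^2\le9\tau m^{-2}\,\mathrm E\sum_t|v_t-\tilde v_t|^2=o(u).
$$
Moreover,
$$
|\langle T^Q,\tilde T\rangle|\le C\sum_{s,t}|\tilde v_s^TQv_t|^3\le\frac{C\lambda}m\operatorname{tr}(QM).
$$
Hence $\|T^Q\|^2=\mathrm E\langle T^Q,T_3\rangle=\mathrm E\langle T^Q,\tilde T\rangle+o(u)=o(u)$.

**Step 2: $b\le\{\omega^2+o(1)\}u$.** The tensor $S_4-\omega\sum_tw_t^{\otimes4}$ is a projection of $\sum_t(\rho_4(\varepsilon_t)-\omega)v_t^{\otimes4}$. By (4), its mean squared norm is $O(u/m)$. Next,
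$$
\Big|\sum_tw_t^{\otimes4}\Big|^2=\sum_{s,t}(w_s^Tw_t)^4\le m^{-2}|PMP|^2 .
$$
Now $PMP=(1-m^{-3})P+\Gamma-P(J-M)P$, and $\|J-M\|^2\le\gamma^2p/m$ by (4). Thus $\|PMP\|^2\le p\{1+o(1)\}$, which proves the claim.

**Step 3: $\Delta'\ge a/2-b/3-o(u)$.** The test function is $\delta B$, where
$$
U=\tfrac12S_3-\tfrac13\delta S_4,\qquad B=\delta U .
$$
Repeated use of (9) gives
$$
\mathrm E\langle PR,\delta B\rangle=\mathrm E\langle\Gamma,B\rangle=\mathrm E\langle S_3,U\rangle=a/2-b/3 . \tag{13}
$$
It remains to bound $\|\delta B\|^2$.

Let $s_t=w_t^T\nabla V$. Integration by parts gives $\mathrm Es_t^{2q}=(2q-1)\mathrm E[s_t^{2q-2}w_t^T(D^2V)w_t]$, and hence $\mathrm Es_t^{2q}\le C_qm^{-q}$. Direct calculation gives $U=\sum_tc_tw_t^{\otimes3}$ and $B=\sum_th_tw_tw_t^T$, where
$$
c_t=\tfrac12\rho_3(\varepsilon_t)-\tfrac13\{\rho_4(\varepsilon_t)s_t-\rho_5(\varepsilon_t)|w_t|^2\},\qquad h_t=c_ts_t-w_t^T\nabla c_t .
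$$
So $|c_t|\le C(1+|s_t|)$ and $|h_t|\le C(|s_t|+s_t^2+m^{-1})$. By (5),
$$
\|U\cdot\Gamma\|^2\le\frac Cm\,\mathrm E\sum_t(1+s_t^4)|\Gamma w_t|^2\le\frac Cm\Big(\|\Gamma\|^2+\frac1m\sum_t\mathrm Es_t^4\Big)=O(u/m). \tag{14}
$$

By (9), $DU=\frac16S_4-\frac13\Xi$, where
$$
\Xi=S_4\cdot\Gamma+\delta S_5,\qquad D\Xi=S_5\cdot\Gamma+S_4\cdot S_3+(S_5+S_5\cdot\Gamma+\delta S_6),
$$
up to the order of the indices. By (10) and (11), $\|\Xi\|^2$ and $\|D\Xi\|^2$ are $O(u/m)$. Therefore $\|\delta\Xi\|^2=O(u/m)$ as well. The same bounds give $\|\delta S_4\|^2\le b+o(u)$, while $\mathrm E\langle S_3,\delta S_4\rangle=b$.

Using (10) and (14),
$$
\|B\|^2\le\|U\|^2+\|DU\|^2+o(u)\le\Big(\frac a4-\frac b3+\frac b9\Big)+\frac b{36}+o(u).
$$
Also $DB=\frac12S_3-\frac16\delta S_4+U\cdot\Gamma-\frac13\delta\Xi$ by (9). Therefore
$$
\|DB\|^2\le\frac a4-\frac b6+\frac b{36}+o(u).
$$

Apply Jensen's inequality to $g^TBg=\sum_th_t(w_t^Tg)^2$ for each $g$ in an orthonormal eigenbasis of $B$. This gives $\operatorname{tr}B^6\le12^5\sum_th_t^6|w_t|^2$, so $\mathrm E\operatorname{tr}B^6=O(u/m)$. Consequently
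$$
\mathrm E\operatorname{tr}B^4\le\|B\|(\mathrm E\operatorname{tr}B^6)^{1/2}=o(u),\qquad |\mathrm E\operatorname{tr}(B^2\Gamma)|\le(\mathrm E\operatorname{tr}B^4)^{1/2}\|\Gamma\|=o(u).
$$
A final use of (10) gives
$$
\|\delta B\|^2\le\|B\|^2+\|DB\|^2+o(u)\le a/2-b/3+o(u).
$$
Combine this with (13) and the inequality $\|PR\|^2\ge2\,\mathrm E\langle PR,\delta B\rangle-\|\delta B\|^2$. ∎

### 8.5 Proof of Theorem 4.1

Both algorithms make their decisions from the residuals of equivariant pilots. They are therefore RSDs, and their estimators are equivariant. The following lemma serves for both.

**Lemma 8.2.** *Run Steps 1 and 2 of Algorithm 1 on $N$ coordinates, with an offset $r_i$ added to $q_i$. The offsets and the total count may be random. Suppose $|r_i|\le m/100$, and the average of the final counts $n_i$ is within $m/100$ of $m$. Put $\lambda_i=L_{i2}(n_i)+r_i$, with average $\bar\lambda$. Then for $m\ge m_0$,*
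$$
\mathrm E\sum_iW_i^2(\lambda_i-\bar\lambda)^2\le C(N+m).
$$

*Proof.* Let $q_i(l)$ be the level of coordinate $i$, including its offset, after $l$ observations. Taylor expansion gives $|q_i(l)-L_{i2}(l)-r_i|\le CW_i^2$.

Let $\ell$ be the largest level at which any coordinate was selected in Step 2. At the end:

(i) Every coordinate that was selected has level at most $\ell+\beta$.

(ii) Every uncapped coordinate has at some time had level at least $\ell$. At most one of them, say $i_*$, is now below $\ell$.

For (ii), note that all uncapped levels were at least $\ell$ when the level $\ell$ was selected. After that, a coordinate that falls below $\ell$ is selected until it returns or is capped.

Call $i$ *regular* if $W_i\le c\sqrt m$, where $c$ is small enough that this implies $|q_i(l)-l|\le m/50$ for all $l\le\lceil2m\rceil$. Suppose first that at least 99 percent of the coordinates are regular.

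The condition on the average count gives a regular coordinate with $n_i\ge0.9m$, and one with $n_i\le1.1m$. By (i) and (ii), $0.88m-\beta\le\ell\le1.12m$. The same two properties now show that every regular coordinate was selected and is uncapped.

Put $Y=\max_i\max_{l\le l'\le\lceil2m\rceil}\{L_{i2}(l)-L_{i2}(l')\}$. For regular $i$ it follows that
$$
|\lambda_i-\ell|\le CW_i^2+Y1\{i=i_*\}.
$$
This also holds for irregular $i$, because then $|\lambda_i-\ell|\le Cm\le CW_i^2$. Hence
$$
|\lambda_i-\bar\lambda|\le C\Big(W_i^2+\frac1N\sum_jW_j^2\Big)+Y\Big(1\{i=i_*\}+\frac1N\Big).
$$
If more than one percent of the coordinates are irregular, then $m\le CN^{-1}\sum_jW_j^2$, and this bound is trivial.

The sum in the lemma therefore has mean at most $CN+C\,\mathrm E[Y^2\max_iW_i^2]\le CN+C\,\mathrm EY^4$. Since $e^{-c_0L_{i2}(l)}$ is a supermartingale, a union bound over starting points gives $\mathrm P(Y>s)\le CNme^{-c_0s}$. Thus $\mathrm EY^4\le(\mathrm EY^8)^{1/2}\le C\sqrt{Nm}\le C(N+m)$. ∎

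Let $Z_n=\sum_{t\le n}(\rho_2(\varepsilon_t)-1)$, so that $\|Z_n\|_4\le C\sqrt n$. In Algorithm 1, $N=p$, $r_i=0$ and $\bar\lambda-m=Z_n/p$. By (2), (12) and Lemma 8.2,
$$
m^2\Delta\le C(p+m)+Cp\cdot\frac n{p^2}\le C(p+m).
$$
This proves Theorem 4.1. ∎

### 8.6 Proof of Theorem 4.3

Fix $k$. In this proof a random $o(1)$ tends to zero in every $L^q$, uniformly over coordinates, at a rate that may depend on $k$. Constants $C$ do not depend on $k$. Give each recipient a separate array of $k^2$ errors for its tilted observations.

Let $N$ be the number of donors, so that $p/(2k)\le N\le p/k$. The number of observations available for the donor axes is $N\{m+O(km^{2/3}+k^3)\}$, and their offsets are $O(k^3)$. For large $m$ the algorithm is therefore feasible and Lemma 8.2 applies.

*The recipients before tilting.* Put $l_0=\lfloor m-m^{2/3}\rfloor$. By (12), the pilot has $\zeta_i=L_{i1}(l_0)/\sqrt m+o(1)$. Also $|q_i(l)-l|\le\sqrt m\,W_i+CW_i^2$.

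Outside an event whose probability is smaller than every power of $1/m$, the threshold is therefore crossed from below before the cap is reached. In that case $q_i+g_i=m-\omega/2$ exactly. Hence $q_i+g_i=m-\omega/2+o(1)$.

Since $n_i-l_0=O(m^{2/3})$, maximal inequalities and Taylor expansion give
$$
\frac1m\sum_{\text{at }e_i}\rho_4(\tilde\eta_i-y)=\omega+o(1),\qquad \phi_i:=\frac{\chi_i}{\sqrt m}=\frac{L_{i3}(l_0)-\omega L_{i1}(l_0)}{\sqrt m}+o(1).
$$
Recall that $\mathrm E\rho_1\rho_3=\omega$. Thus $(\zeta_i,\phi_i)$ converges, with all moments, to a pair of independent centered normal variables with variances $1$ and $\tau-\omega^2$.

*The tilted observations.* Consider the contribution of the tilted observations of recipient $i$ to $\sum_t\rho_2(\varepsilon_t)x_tx_t^T$. Its $(i,i)$ entry is $g_i+f_i$, where $\mathrm Ef_i=0$ and $\|f_i\|_4\le C/k$. Its $(i,d)$ entry is
$$
b_i=\sqrt{a_i(1-a_i)}\sum\sigma\rho_2(\varepsilon_t).
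$$

Let $X$ be the running sum in Step 3 and let $r$ be the next value of $\rho_2(x^T\tilde\eta-y)$. The sign rule gives $|X_{\rm new}|\le\max(|X|-r,\beta)$. So the final $|X|$ is at most $\beta$ plus the largest sum of the values $-r$ over a terminal segment, possibly empty.

Replacing residuals by errors changes all these sums by $o(1)$. For the errors, the largest such sum has an exponential tail, because $\mathrm Ee^{-c_0\rho_2}\le1$. Hence $\|b_i\|_4\le C/k+o(1)$.

*Risk of a recipient.* Expand the score about $\tilde\eta$. The correction in Step 5 contributes $-\phi_i/2$, so
$$
\begin{aligned}
mR_i&=(q_i+g_i+f_i-m)\zeta_i+\tfrac12\phi_i\zeta_i^2+\tfrac16\omega\zeta_i^3-\tfrac12\phi_i+b_i\zeta_d+o(1)\\
&=\tfrac12\phi_i(\zeta_i^2-1)+\tfrac16\omega(\zeta_i^3-3\zeta_i)+f_i\zeta_i+b_i\zeta_d+o(1).
\end{aligned}
$$
The sum of the first two terms on the last line has limiting second moment $\frac12(\tau-\omega^2)+\frac16\omega^2=\kappa$. Therefore
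$$
\mathrm E(mR_i)^2\le\kappa+C/k+o(1). \tag{15}
$$

*Risk of the donors.* As in (12),
$$
mR_d=(\lambda_d-m)\zeta_d+O(W_d^3)+\sum_ib_i\zeta_i+o(1),
$$
where the sum is over the recipients of $d$. This sum has $L^2$ norm at most $C+o(1)$.

To locate $\bar\lambda$, put $\xi_i=L_{i2}(n_i)+g_i+f_i-m$ for each recipient. Each $\xi_i$ depends only on the two arrays of recipient $i$, so these variables are independent and identically distributed. Taylor expansion gives
$$
\xi_i=\phi_i\zeta_i+\tfrac12\omega(\zeta_i^2-1)+f_i+o(1).
$$
Thus $\mathrm E\xi_i=o(1)$ and $\|\sum_i\xi_i\|_4=o(p)$.

The trace of $\sum_t\rho_2(\varepsilon_t)x_tx_t^T$ is $n+Z_n$. Hence
$$
\bar\lambda-m=\frac1N\Big(Z_n-\sum_i\xi_i\Big)+o(1),
$$
which tends to zero in $L^4$ because $\sqrt n=o(p)$. Lemma 8.2 and $m=o(p)$ now give $\sum_d\mathrm E(mR_d)^2\le Cp/k+o(p)$.

Together with (15) and (2), this shows that $\limsup m^2\Delta/p\le\kappa+C/k$. A diagonal choice of $k$, with Theorems 2.2 and 3.1, completes the proof. ∎

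### 8.7 Proof of Theorem 5.1

Sufficiency follows from Proposition 2.1 and Theorems 2.2 and 4.1. Necessity uses the following lemma, in which $Z\sim N(0,I_p)$. Its iteration of the Poincaré inequality follows Adamczak and Wolff (2015).

**Lemma 8.3.** *Let $g$ be smooth, with $|\nabla^{j+1}g|^2\le Cu$ everywhere and $\mathrm E|\nabla^jg(Z)|^2\ge cu$. Then $\mathrm P(|g(Z)|\ge c'\sqrt u)\ge c'$, where $c'>0$ depends only on $j$, $c$ and $C$.*

*Proof.* Let $g=\sum_lg_l$ be the Hermite expansion, and write $(l)_j=l(l-1)\cdots(l-j+1)$. The assumptions give
$$
\sum_l(l)_j\|g_l\|^2\ge cu,\qquad\sum_l(l)_{j+1}\|g_l\|^2\le Cu .
$$
The terms with $l>j+2C/c$ contribute at most $cu/2$ to the first sum. Hence $\|g\|^2\ge c''u$.

Let $g_{\le j}=\sum_{l\le j}g_l$. Hypercontractivity gives $\|g_{\le j}\|_4\le3^{j/2}\|g\|$.

For a tensor field $U$ with mean zero, the Gaussian Poincaré inequality applied to $U$ and to $|U|^2$ gives $\|U\|_4^4\le4\|U\|_4^2\|\nabla U\|_4^2+\|\nabla U\|_4^4$. So $\|U\|_4\le3\|\nabla U\|_4$. The function $g-g_{\le j}$ and its first $j$ derivatives have mean zero, and therefore $\|g-g_{\le j}\|_4\le3^{j+1}\sqrt{Cu}$.

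It follows that $\|g\|_4\le C'\|g\|$. The Paley–Zygmund inequality completes the proof. ∎

Suppose $\mathcal N\to0$ along a sequence of RSDs on arbitrary regions. Let $e^{-V_A}$ be the conditional density of $z=\theta-\hat\theta$, and put
$$
g_A(z)=V_A(z)-\tfrac12|z|^2-\tfrac p2\log2\pi .
$$
Take $Z$ independent of $A$. The laws of $(A,z)$ and $(A,Z)$ are at distance $\mathcal N$, and their likelihood ratio is $e^{-g_A}$. Hence $g_A(Z)\to0$ in probability.

*The design is well conditioned.* Let $e$ be a unit vector depending on $A$. The laws of $(A,Z\pm e)$ have bounded $\chi^2$ divergence from that of $(A,Z)$, so $g_A(Z\pm e)\to0$ in probability. Therefore
$$
V_A(z+e)+V_A(z-e)-2V_A(z)\to1\quad\text{in probability}.
$$
By Proposition 2.1 and Taylor expansion, the left side equals $e^TJe+O(e^TMe/m)$. It is also at most $\beta\,e^TMe$.

By (6), $J\ge M/2-I$ except with probability $pe^{-c_0m}$, which tends to zero because $p\log p=o(n)$. Take $e$ in turn to be an eigenvector for the largest and the smallest eigenvalue of $M$. This shows that the event
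$$
\Omega=\{(2\beta)^{-1}I\le M\le5I\}
$$
has probability tending to one. It is determined by $A$.

*One derivative cannot be small.* Take $j=2$ for fixed designs and $j=3$ for general RSDs, and put $u_j=p/m^{j-1}$. On $\Omega$, (5) gives $|\nabla^{j+1}g_A|^2\le Cu_j$ everywhere.

For $j=3$, $\nabla^3g_A(z)=T_3$. By (4), $\|T_3\|^2\ge\tau\,\mathrm E(\operatorname{tr}M)^3/n^2\ge cu_3$. This martingale has increments of norm at most $Cm^{-3/2}$, so $\|T_3\|_4^2\le Cu_3$.

For $j=2$, $\nabla^2g_A(z)=J-I$. Condition on a fixed design in $\Omega$. Then
$$
\|J-I\|^2=|M-I|^2+\gamma^2\sum_t|v_t|^4\ge|M-I|^2+cu_2,\qquad\|J-I\|_4^2\le C(|M-I|^2+u_2).
$$

In both cases the Paley–Zygmund inequality gives $\mathrm P(|\nabla^jg_A(z)|^2\ge cu_j)\ge c$ for large $n$. The same holds with $Z$ in place of $z$, after reducing $c$.

Consequently $g_A$ satisfies the hypotheses of Lemma 8.3, with $u=u_j$, on a set of values of $A$ whose probability is bounded away from zero. Hence $\mathrm P(|g_A(Z)|\ge c\sqrt{u_j})\ge c$. Since $g_A(Z)\to0$ in probability, $u_j\to0$. This is $p^2/n\to0$ for fixed designs and $p^3/n^2\to0$ for RSDs. ∎
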